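# The Sample Complexity of Discrete Diffusion under Bounded Neighboring Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical analyses of score-entropy discrete diffusion (SEDD) often assume that changing one token changes the probability of a sequence in $[S]^d$ by at most a factor $\zeta$. Under this assumption, estimating the concrete score of the target still takes about $S^d$ samples. We ask how many samples it takes to *generate* from such a target, and show that the answer is exponentially smaller.

Let $C_0$ be the largest KL divergence from uniform of a single-token distribution whose probabilities differ by at most a factor $\zeta$. We prove that the minimax KL risk and the minimax aggregated score-entropy risk both equal $(dC_0-\log n)_+ +o(d)$. Once $\log n\ge d(C_0+\gamma)$ for a fixed $\gamma>0$, both are $O(\log d)$. For every fixed early-stopping time we find the corresponding threshold under uniform and masking diffusion, and show that the risk is exponentially small above it. No sparsity, graphical structure or mixing condition is assumed. The proof rests on a covering theorem, obtained by applying a quantum entropy inequality to the square root of the density.

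## 1 Introduction

A discrete diffusion model corrupts data with a continuous-time Markov chain (CTMC) and learns to reverse it [CBD+22]. The reverse chain is determined by the *concrete scores*, the probability ratios of neighboring states. SEDD fits these ratios under the score-entropy loss [LME24]. Up to initialization and discretization errors, the KL error of the sampler is bounded by this loss aggregated over time [RCRY25, DHW26].

Cho and Wu [CW26] studied score estimation over the class

$$
\mathcal P_\zeta=\{p \text{ on } [S]^d:\ p(y)\le \zeta\, p(x)\text{ whenever }\mathrm{Ham}(x,y)=1\}.
$$

Assuming $n\gtrsim S^d$, they proved a lower bound of order $S^d/n$ for a single score and gave an estimator that nearly attains it. Bounded ratios also serve as a regularity condition in [WS25, SGA26, KD26]. Guarantees for $n\ll S^d$ have relied on other structure, such as spectral smoothness, low-order interactions or a small support [WS25, KD26, YC26, BFSD26].

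Generation, however, does not require the score of the target itself. This suggests the following question.

> *Does the bound on neighboring density ratios, by itself, reduce the number of samples needed to generate from the target? If so, by how much?*

We determine the exact exponent. Define

$$
C_0=\log S-\min\Big\{H(\nu):\ \nu \text{ a distribution on }[S],\ \max_a\nu(a)\le\zeta\min_a\nu(a)\Big\}.
$$

Then $C_0<\log S$, and $C_0\le\log\zeta$ for every vocabulary size. Our contributions are as follows.

- *A sharp threshold below the number of states.* The minimax KL risk over $\mathcal P_\zeta$ is linear in $d$ for $n\le e^{d(C_0-\gamma)}$ and is $O(\log d)$ for $n\ge e^{d(C_0+\gamma)}$. For $S=2$ and $\zeta=3$ the threshold is about $2^{0.189d}$, whereas the score of the target requires about $2^d$ samples.
- *The sample complexity of early-stopped SEDD.* For every early-stopping time $\delta>0$, reaching any fixed aggregated score-entropy loss takes $e^{dC_\delta+o(d)}$ samples, with an explicit $C_\delta<C_0$. Above the threshold $C_0$, leaving only $O(\log d)$ tokens corrupted already makes the loss vanish.

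### 1.1 Organization of the paper

Section 2 fixes the setting. Section 3 states the results and relates them to earlier work, and Section 4 discusses what remains open. The longer proofs are in Appendix A.

### 1.2 Notation

Logarithms are natural, $H$ is Shannon entropy, and $a_+=\max\{a,0\}$. For $I\subseteq[d]$, we write $x_I$ for a subvector, $p_I$ for a marginal, and $U_I$ for the uniform distribution on $[S]^I$. A *rate-$v$ subset* of a set contains each element independently with probability $v$. The parameters $S\ge2$ and $\zeta>1$ are fixed, and asymptotic statements refer to $d\to\infty$.

## 2 Preliminaries on discrete diffusion models

### 2.1 Forward CTMCs

In both forward processes, each token is left untouched up to time $t$ with probability $e^{-t}$, independently of the others. *Masking diffusion* replaces the remaining tokens by a mask symbol, and *uniform diffusion* replaces them by uniform elements of $[S]$. We write $Q$ for the rate matrix and $p_t$ for the law at time $t$ of the chain started from $p$. The same notation applies to a single token.

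If $V$ is a rate-$e^{-t}$ subset of $[d]$, then under masking

$$
\mathrm{KL}(p_t\|q_t)=\mathbb E\,\mathrm{KL}(p_V\|q_V),\qquad \|p_t-q_t\|_1=\mathbb E\|p_V-q_V\|_1. \tag{1}
$$

Filling the masks uniformly turns masking into uniform diffusion. By data processing, (1) therefore holds with "$\le$" for uniform diffusion.

### 2.2 Score estimation and distribution estimation

The score-entropy loss of an estimate $s_t(y,x)$ of $p_t(y)/p_t(x)$ is

$$
\mathcal L_{\rm SE}(s_t,p_t)=\sum_{x\ne y}Q(y,x)\Big[p_t(x)s_t(y,x)-p_t(y)-p_t(y)\log\frac{p_t(x)s_t(y,x)}{p_t(y)}\Big].
$$

Given $n$ independent samples from $p$ and an early-stopping time $\delta\ge0$, define

$$
\mathcal E_n(\delta)=\inf_{s}\sup_{p\in\mathcal P_\zeta}\mathbb E\int_\delta^\infty\mathcal L_{\rm SE}(s_t,p_t)\,dt,
\qquad
\mathcal K_n(\delta)=\inf_{\hat q}\sup_{p\in\mathcal P_\zeta}\mathbb E\,\mathrm{KL}(p_\delta\|\hat q).
$$

Estimators may be randomized. The integral is the continuous-time, infinite-horizon form of the aggregated loss of [CW26]. For both diffusions, the ratio bound is imposed on the clean target. We use two standard facts.

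**Lemma 2.1.** *Fix a finitely supported prior on $\mathcal P_\zeta$, and let $\bar p$ be the posterior mean of $p$. Then*

$$
\mathbb E\,\mathrm{KL}(p_\delta\|\bar p_\delta)\le\mathcal E_n(\delta)\le\mathcal K_n(\delta).
$$

*Proof.* Suppose that $q_t$ follows the forward equation and $s_t(y,x)=q_t(y)/q_t(x)$. Differentiation gives

$$
-\frac{d}{dt}\mathrm{KL}(p_t\|q_t)=\mathcal L_{\rm SE}(s_t,p_t).
$$

Starting from $q_\delta=\hat q$ proves the second inequality. The loss depends on $s_t(y,x)$ only through $p_t(x)s_t(y,x)-p_t(y)\log s_t(y,x)$, so the Bayes estimator is $\bar p_t(y)/\bar p_t(x)$. Its aggregated loss is $\mathrm{KL}(p_\delta\|\bar p_\delta)$, because $\mathrm{KL}(p_t\|\bar p_t)\to0$ by (1). ∎

**Lemma 2.2** ([Bar87, YB99]). *Let $\mathcal Q$ be a finite family of distributions that are positive on the support of $p$. Put the uniform prior on $\mathcal Q$, and let $\hat q$ be the average of the posterior means after $0,1,\dots,n$ samples from $p$. Then*

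$$
\mathbb E\,\mathrm{KL}(p\|\hat q)\le\min_{q\in\mathcal Q}\mathrm{KL}(p\|q)+\frac{\log|\mathcal Q|}{n+1}.
$$

## 3 Main results

Let $\mathcal C_\zeta$ be the set of distributions $\nu$ on $[S]$ with $\max\nu\le\zeta\min\nu$, and let $u$ be uniform on $[S]$. Define

$$
C_\delta=\max_{\nu\in\mathcal C_\zeta}\mathrm{KL}(\nu_\delta\|u_\delta)=H(u_\delta)-\min_{\nu\in\mathcal C_\zeta}H(\nu_\delta).
$$

By convexity, the maximum is attained at some $\nu$ proportional to a vector in $\{1,\zeta\}^S$. For masking diffusion, $C_\delta=e^{-\delta}C_0$. For uniform diffusion, $\nu_\delta=e^{-\delta}\nu+(1-e^{-\delta})u$. The results below apply to both diffusions unless stated otherwise.

### 3.1 Minimax lower and upper bounds

**Theorem 3.1.** *For all $n,d\ge1$ and $\delta\ge0$,*

$$
\mathcal E_n(\delta)\ge dC_\delta-\log n-\log\big(d(S+1)\big).
$$

*Let $\theta=(\zeta-1)/(\zeta+1)$. If $n\le S^d/4$, then also $\mathcal E_n(0)\ge\theta^2/6$, and under masking $\mathcal E_n(\delta)\ge e^{-\delta d}\theta^2/6$.*

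*Proof.* See Appendix A.1. ∎

The first bound uses only mixtures of product distributions. Our main result shows that the whole class has the same threshold, although it contains Gibbs measures with interactions of every order.

**Theorem 3.2.** *For every $\gamma>0$ there are $L,c>0$ with the following property. If $d$ is large enough and $\log n\ge d(C_0+\gamma)$, then for all $\delta\in[0,1]$,*

$$
\mathcal E_n(\delta)\le\mathcal K_n(\delta)\le\min\big\{L\log d,\ 2d^2e^{-c\delta d}\big\}.
$$

By Theorem 3.1, the risk at $\delta=0$ cannot vanish while $n\le S^d/4$. In that range, the order $\delta d$ of the exponent is also optimal for masking.

We derive Theorem 3.2 from a covering theorem for a slightly more general class. Let $\mathcal C$ be a compact convex set of strictly positive distributions on $[S]$, and put

$$
h=\min_{\nu\in\mathcal C}H(\nu),\qquad C=\log S-h.
$$

Let $\mathcal P(\mathcal C)$ consist of the positive distributions on $[S]^d$ under which the conditional law of each token, given all the others, always lies in $\mathcal C$. Thus $\mathcal P_\zeta=\mathcal P(\mathcal C_\zeta)$. Since $\mathcal C$ is convex, so is $\mathcal P(\mathcal C)$. For the same reason, the law of a token given *any* subset of the others lies in $\mathcal C$.

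**Theorem 3.3.** *For every $\mathcal C$ and $\gamma>0$ there are $L>0$ and $c\in(0,\gamma]$ such that the following hold for all large $d$.*

*(a) If $\log d\le m\le d/L$, there is a family $\mathcal Q$ of distributions with $\log|\mathcal Q|\le e^{d(C+\gamma)}$ such that every $p\in\mathcal P(\mathcal C)$ has a $q\in\mathcal Q$ with*

$$
p\{x:\ p(x)>e^{Lm}q(x)\}\le e^{-m}.
$$

*(b) If $t\le1$ and $ctd\ge\log d$, there is a family $\mathcal N\subseteq\mathcal P(\mathcal C)$ with $\log|\mathcal N|\le e^{d(C+\gamma)}$ such that every $p\in\mathcal P(\mathcal C)$ has a $p'\in\mathcal N$ with*

$$
\mathrm{KL}(p_t\|p'_t)\le d^2e^{-ctd}.
$$

*Proof.* See Appendices A.2–A.4. ∎

The proof of (a) approximates conditional laws of $p$ on a growing set of coordinates, adding one block $B$ at a time. Given the other coordinates, the block takes at least about $e^{h|B|}$ of its $S^{|B|}$ possible values. So about $e^{C|B|}$ of the previous approximations suffice to cover the new conditional law, and these factors multiply to $e^{Cd}$.

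Each such step loses $O(|B|)$ in log-likelihood, and this loss has to be removed before the next step. At a suitable masking scale, the crude approximation still predicts individual tokens well. These predictions single out a subspace of dimension at most about $e^{Cd}$ that has substantial overlap with the square root of the density. Specifying a few vectors in such subspaces restores the accuracy.

*Proof of Theorem 3.2.* Apply Theorem 3.3 to $\mathcal C_\zeta$ with $\gamma/2$. In (a), take $m=\log d$ and replace each $q$ by $(q+U_{[d]})/2$. Every $p$ is then within KL divergence $L\log d+\log(2S)$ of the family. Lemma 2.2 and data processing give $\mathcal K_n(\delta)\le\mathcal K_n(0)=O(\log d)$.

If $c\delta d\ge\log d$, noise the samples up to time $\delta$ and apply Lemma 2.2 to $\{p'_\delta:p'\in\mathcal N\}$. The risk is at most $d^2e^{-c\delta d}+e^{-\gamma d/2}\le 2d^2e^{-c\delta d}$. If $c\delta d<\log d$, the second bound exceeds $d$ and follows from the first. ∎

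### 3.2 Implications for early-stopped SEDD

A fixed amount of early stopping lowers the threshold from $C_0$ to $C_\delta$.

**Theorem 3.4.** *Fix $\delta\ge0$. Uniformly in $n\ge1$, both $\mathcal E_n(\delta)$ and $\mathcal K_n(\delta)$ equal*

$$
(dC_\delta-\log n)_+ +o(d).
$$

*If $\delta>0$, then for every $\gamma>0$ there is $c>0$ such that both are at most $e^{-cd}$ whenever $d$ is large and $\log n\ge d(C_\delta+\gamma)$.*

*Proof.* We begin with the second claim. By continuity, we can write $\delta=\delta'+t$ with $\delta'\ge0$, $0<t\le1$ and $C_{\delta'}\le C_\delta+\gamma/3$.

Given any noised versions of the other tokens, the law of a clean token lies in $\mathcal C_\zeta$. Under uniform diffusion it follows that $p_{\delta'}\in\mathcal P(\mathcal C)$ for $\mathcal C=\{\nu_{\delta'}:\nu\in\mathcal C_\zeta\}$, and this set has $C=C_{\delta'}$. Theorem 3.3(b) with $\gamma/3$ and Lemma 2.2 prove the claim.

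Under masking, let $V$ be the set of visible coordinates at time $\delta'$. Then $p_\delta$ is the mixture over $V$ of the laws $(p_V)_t$, padded with masks. Except with exponentially small probability,

$$
|V|\ge e^{-\delta'}d/2\qquad\text{and}\qquad |V|C_0\le d(C_{\delta'}+\gamma/3).
$$

For such $V$ we have $\log n\ge|V|(C_0+\gamma/3)$, so Theorem 3.2 in dimension $|V|$ estimates $(p_V)_t$ with exponentially small risk. For the other $V$, use $(U_V)_t$, whose loss is at most $d\log S$. Mixing these estimators and using joint convexity of KL proves the claim.

For the first claim, Theorem 3.1 gives the lower bound. For the upper bound, fix $\gamma>0$ and let $k=\min\{d,\lfloor\log n/(C_\delta+\gamma)\rfloor\}$. The first $k$ coordinates of $p_\delta$ can be estimated with risk $O(\log d)$. This follows from the second claim if $\delta>0$ and from Theorem 3.2 if $\delta=0$, and it is trivial for bounded $k$.

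Predict each remaining coordinate by $u_\delta$. Its conditional law is $\nu_\delta$ for some $\nu\in\mathcal C_\zeta$, so it adds at most $C_\delta$ to the risk. Finally,

$$
(d-k)C_\delta\le(dC_\delta-\log n)_+ +\gamma d+C_\delta,
$$

and $\gamma$ is arbitrary. ∎

### 3.3 Comparison with recent work

**Concrete score estimation.** The bounds of [CW26], and those of [WS25] without additional smoothness, scale with the number of states divided by $n$. They give no guarantee near our threshold. The single-score lower bound of [CW26] is consistent with our results: above the threshold, Theorem 3.2 confines all but a vanishing amount of the aggregated loss to times $t=O(\log d/d)$. A different separation between learning a law and learning its score, for classes of continuous distributions, appears in [LDS26].

**Structured targets.** Kumar and Deb [KD26] combine bounded ratios with a Markov random field of fixed order, and obtain much faster rates on that smaller class. The rates of [YC26, BFSD26] depend on the effective support size $\sum_x\min\{1,np(x)\}$. Its maximum over $\mathcal P_\zeta$ is $\min\{n,S^d\}$, so these rates give no improvement here. Polynomial approximation of Lipschitz functions, as in [BK25], controls the error under a fixed reference measure. That does not suffice for $\log p$, because $p$ may be nearly singular with respect to the uniform distribution.

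**Origins of the techniques.** For mixtures of products with factors in $\mathcal C$, the role of channel capacity goes back to soft covering [Wyn75, HV93]. See [RBO22] for a capacity threshold in learning Gaussian mixtures. Our lower bounds use the standard random-code and paired-perturbation [Pan08] constructions.

Lemma A.2 involves Han's dual total correlation. Austin [Aus20] showed that when this quantity is $o(d)$, a measure is close to a mixture of few near-product measures. On $\mathcal P_\zeta$ it can be linear in $d$. Treating $\sqrt p$ as a low-energy vector of a Hamiltonian is familiar from [AT03], and the entropy argument in Lemma A.2 is a variant of the superadditivity of quantum coherence [XLF15]. Our choice of masking scale resembles the pinning argument of [Mon08]. The number of slow modes of a Markov chain is also used as a measure of sample complexity in [KLV24].

## 4 Discussion

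Bounded neighboring density ratios alone reduce the sample complexity of generation from $S^d$ to $e^{dC_0+o(d)}$. This holds for vanishing KL error per token, and also for vanishing total KL error after an amount of early stopping that affects $O(\log d)$ tokens.

The result is information-theoretic. Our estimator averages over a doubly exponential family, and the constants grow quickly as $\gamma\to0$. It would be interesting to reach the threshold in time polynomial in $n$. Also, without early stopping and for $e^{d(C_0+\gamma)}\le n\le S^d/4$, we locate the risk only between a constant and $O(\log d)$.

## A Proof of theoretical results

### A.1 Proof of Theorem 3.1

We apply Lemma 2.1 to two priors.

Let $\nu$ attain $C_\delta$, and identify $[S]$ with the integers modulo $S$. Draw $w^1,\dots,w^{nd}$ independently and uniformly from $[S]^d$, and set

$$
p(x)=\frac1{nd}\sum_{l=1}^{nd}\prod_{i=1}^d\nu(x_i-w^l_i).
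$$

By convexity, $p\in\mathcal P_\zeta$. Let $Z$ denote the data and let $X$ be a fresh draw from $p_\delta$. Then

$$
\mathbb E\,\mathrm{KL}(p_\delta\|\bar p_\delta)=H(X\mid Z)-H(X\mid w),\qquad H(X\mid w)\le\log(nd)+dH(\nu_\delta).
$$

Condition further on the mixture labels of $X$ and of the data. With probability at least $1-1/d$, the label of $X$ is new, and then $X$ has conditional law $u_\delta^{\otimes d}$. Hence $H(X\mid Z)\ge(d-1)H(u_\delta)$. Since $H(u_\delta)\le\log(S+1)$, the first bound follows.

For the other bounds, form $\lfloor S^d/2\rfloor\ge S^d/3$ disjoint pairs of states. Give each pair the masses $(1\pm\theta)S^{-d}$ in an independent random order, and give any leftover state mass $S^{-d}$. Then $p\in\mathcal P_\zeta$.

Each pair has the same total mass under $p$ and $\bar p$, so its contribution to $\mathrm{KL}(p\|\bar p)$ is nonnegative. With probability at least $1/2$ the pair is unobserved, and it then contributes

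$$
S^{-d}\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big]\ge S^{-d}\theta^2.
$$

Thus $\mathbb E\,\mathrm{KL}(p\|\bar p)\ge\theta^2/6$. For masking, keep only the term $V=[d]$ in (1). ∎

### A.2 Auxiliary lemmas

Fix $\beta\ge1$ such that $\nu(a)\ge e^{-\beta}$ for all $\nu\in\mathcal C$ and $a\in[S]$. In particular, $\log S\le\beta$. Let $\kappa\le1/4$ be the reciprocal of an integer, and put

$$
h_\kappa=h-\kappa(1+\beta^2),\qquad \bar C=\log S-h_\kappa.
$$

We take $\kappa$ small enough that $h_\kappa>0$. From here on, constants in $O(\cdot)$ depend only on $\beta$, and $d$ is large in terms of all fixed parameters.

**Lemma A.1.** *Let $Y=(Y_1,\dots,Y_k)$ have mass function $P$. Suppose the law of each $Y_i$ given $Y_1,\dots,Y_{i-1}$ lies in $\mathcal C$. Then*

$$
\mathbb E\,P(Y)^\kappa\le e^{-\kappa k(h_\kappa+\kappa)},\qquad \mathbb P\big(P(Y)>e^{-kh_\kappa}\big)\le e^{-\kappa^2k}.
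$$

*Proof.* The variable $-\log P(Y_i\mid Y_1,\dots,Y_{i-1})$ lies in $[0,\beta]$ and has conditional mean at least $h$. Applying Hoeffding's lemma $k$ times gives $\mathbb E P(Y)^\kappa\le e^{-k(\kappa h-\kappa^2\beta^2/8)}$, which implies the first bound. The second follows by Markov's inequality. ∎

We next associate a matrix with a set of token predictions. Let $q$ be a positive distribution on $[S]^A$, and let $J\subseteq I\subseteq A$. All matrices below are indexed by $[S]^I$.

For $i\in I$, let $\sigma_i$ be block diagonal, with one $S\times S$ block for each value of $x_{I\setminus i}$. That block is

$$
(1-\kappa)\sqrt w\sqrt w^{\top}+\frac\kappa S\,\mathrm{Id},\qquad w=q(X_i=\cdot\mid x_{J\setminus i}).
$$

Write $\operatorname{diag}(\sigma_i)$ for its diagonal part, and define the real symmetric matrix

$$
\mathsf H_{q,I,J}=-\log\operatorname{diag}(q_I)+\sum_{i\in I}\big(\log\operatorname{diag}(\sigma_i)-\log\sigma_i\big).
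$$

**Lemma A.2.** *The $l$-th smallest eigenvalue of $\mathsf H=\mathsf H_{q,I,J}$ is at least $\log l$. Moreover, for every distribution $\mu$ on $[S]^A$ and $X\sim\mu$,*

$$
\langle\sqrt{\mu_I},\mathsf H\sqrt{\mu_I}\rangle\le H(\mu)-\sum_{i\in I}H(X_i\mid X_{I\setminus i})+\mathrm{KL}(\mu\|q)+2\kappa|A|+\log\frac S\kappa\sum_{i\in A}\varepsilon_i,
$$

*where $\varepsilon_i=\mathbb E_\mu\mathrm{KL}\big(\mu(X_i=\cdot\mid X_{I\setminus i})\,\big\|\,q(X_i=\cdot\mid X_{J\setminus i})\big)$.*

*Proof.* Let $\rho$ be positive definite with trace one, and write $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$. We use the monotonicity of quantum relative entropy [Lin75]: for positive definite $\sigma$, the quantity $\operatorname{tr}\rho(\log\rho-\log\sigma)$ does not increase when one completely positive trace-preserving map is applied to both $\rho$ and $\sigma$.

Number the elements of $I$ as $1,\dots,k$. Let $\Delta_i$ set to zero all entries $(x,y)$ with $x_i\ne y_i$. This map is completely positive, trace-preserving and self-adjoint for the trace inner product. It sends $\sigma_i$ to $\operatorname{diag}(\sigma_i)$. It fixes diagonal matrices, and it fixes $\log\sigma_j$ for $j\ne i$.

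Put $\rho_0=\rho$ and $\rho_i=\Delta_i\rho_{i-1}$. Monotonicity under $\Delta_i$, applied to $(\rho_{i-1},\sigma_i)$, gives

$$
\mathsf S(\rho_{i-1})\le\mathsf S(\rho_i)+\operatorname{tr}\rho\big(\log\operatorname{diag}(\sigma_i)-\log\sigma_i\big).
$$

The matrix $\rho_k$ is the diagonal part of $\rho$, so $\mathsf S(\rho_k)\le-\operatorname{tr}\rho\log\operatorname{diag}(q_I)$. Summing over $i$ yields $\mathsf S(\rho)\le\operatorname{tr}\rho\mathsf H$. For $\rho=e^{-\mathsf H}/\operatorname{tr}e^{-\mathsf H}$, this says that $\operatorname{tr}e^{-\mathsf H}\le1$. Hence the $l$-th smallest eigenvalue $\lambda_l$ satisfies $le^{-\lambda_l}\le1$.

For the second claim, we evaluate the three kinds of terms at $\sqrt{\mu_I}$.

- The first term gives $H(\mu_I)+\mathrm{KL}(\mu_I\|q_I)\le H(\mu)+\mathrm{KL}(\mu\|q)$.
- The diagonal of each block of $\sigma_i$ is a probability vector. So $\log\operatorname{diag}(\sigma_i)$ gives at most $-H(X_i\mid X_{I\setminus i})$.
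- Each block of $-\log\sigma_i$ has an eigenvalue in $[0,2\kappa]$ along $\sqrt w$, and equals $\log(S/\kappa)$ on the orthogonal complement. For any distribution $w'$, Jensen's inequality gives
$$
1-\langle\sqrt{w'},\sqrt w\rangle^2\le-2\log\langle\sqrt{w'},\sqrt w\rangle\le\mathrm{KL}(w'\|w).
$$
So $-\log\sigma_i$ gives at most $2\kappa+\varepsilon_i\log(S/\kappa)$.

Adding these bounds and using $\varepsilon_i\ge0$ completes the proof. ∎

To choose $I$ and $J$, let $(M_v)_{v\in[0,1]}$ be rate-$v$ subsets of $A$, coupled to increase with $v$. For $X\sim\mu$, define

$$
g(v)=\mathbb E\,H(X_{M_v}\mid X_{A\setminus M_v}).
$$

**Lemma A.3.** *Let $0<4a\le b\le1$. There is $v\in[a,b/2]$ such that the random sets $I=A\setminus M_a$ and $J=A\setminus M_v$ satisfy*

$$
\mathbb E\sum_{i\in I}H(X_i\mid X_{I\setminus i})\ge\frac{g(a)}a-g(a),\qquad
\mathbb E\sum_{i\in A}\varepsilon_i\le2\Big(\frac{g(b)}b-\frac{g(a)}a\Big)+\frac{4\,\mathrm{KL}(\mu\|q)}b.
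$$

*Proof.* Put $V_v=A\setminus M_v$ and $\Lambda(v)=\mathbb E\,\mathrm{KL}(\mu_{V_v}\|q_{V_v})$. Differentiating in the inclusion probability of each coordinate, and using the chain rule for entropy and KL, gives

$$
g'(v)=\sum_{i\in A}\mathbb E\,H(X_i\mid X_{V_v\setminus i}),
$$

$$
-\Lambda'(v)=\sum_{i\in A}\mathbb E\,\mathrm{KL}\big(\mu(X_i=\cdot\mid X_{V_v\setminus i})\,\big\|\,q(X_i=\cdot\mid X_{V_v\setminus i})\big).
$$

Thus $g$ is convex with $g(0)=0$, and $g'(a)\ge g(a)/a$. The first expectation in the lemma equals $(1-a)g'(a)$, which proves the first bound.

The second expectation equals $g'(v)-g'(a)-\Lambda'(v)$. Since $0\le\Lambda\le\mathrm{KL}(\mu\|q)$, some $v\in[a,b/2]$ has $-\Lambda'(v)\le4\,\mathrm{KL}(\mu\|q)/b$. For this $v$, convexity gives

$$
g'(v)\le\frac{g(b)-g(b/2)}{b/2}\le\frac{2g(b)}b-\frac{g(a)}a.
$$

Together with $g'(a)\ge g(a)/a$, this proves the second bound. ∎

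### A.3 Proof of Theorem 3.3(a)

The constant $\kappa$ will be small in terms of $\gamma$ and $\mathcal C$, and $L$ will be large in terms of $\kappa$ and $\beta$.

#### Step I: The family $\mathcal Q$

For each matrix $\mathsf H_{q,I,J}$, fix an orthonormal eigenbasis ordered by increasing eigenvalue. For each $N\le S^{|I|}$, fix a $(1/d)$-net of the unit sphere in the span of the first $N$ eigenvectors, with at most $(3d)^N$ elements.

A *model* is a distribution on some $[S]^A$, $A\subseteq[d]$, built by the following rules. Each construction has a *size*.

1. Uniform distributions and point masses are models of size $1$.
2. If $q$ is a model on $A$ and $B\cap A=\emptyset$, then $q\otimes U_B$ is a model. The size increases by $1$.
3. The average of a finite list of models on $A$ is a model. Its size is $1$ plus the sum of their sizes.
4. If $q$ is a positive model and $\phi$ belongs to the net for $(q,I,J,N)$, then $x\mapsto\phi(x)^2$ is a model on $I$. The size increases by $N$.

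Written as a bracketed formula, a construction of size $W$ takes $O(dW)$ bits. So there are at most $e^{O(dW)}$ models of size at most $W$. Let $\mathcal Q$ consist of the models on $[d]$ of size at most $e^{d(C+\gamma/2)}$. Then $\log|\mathcal Q|\le e^{d(C+\gamma)}$.

It remains to approximate a given $p\in\mathcal P(\mathcal C)$ by a member of $\mathcal Q$.

#### Step II: Choosing a masking scale and a partition

For $M\subseteq[d]$, let

$$
F(x,M)=-\log p(x_M\mid x_{M^c}).
$$

Adding one coordinate to $M$ increases $F$ by an amount in $[0,\beta]$. Let $f_r(x)=\mathbb EF(x,M)/(rd)$, where $M$ is a rate-$r$ subset of $[d]$. Then $f_r(x)\in[0,\beta]$.

Set $L_0=8\beta^2/\kappa^3$ and $l_*=\lceil\beta/\kappa\rceil$. Let $r_0$ be the smallest integer power of $\kappa$ with $r_0d\ge L_0m$, and let $r_l=r_0\kappa^{-l}$ for $0\le l\le l_*$. Then

$$
L_0m\le r_ld\le L_0\kappa^{-l_*-1}m. \tag{2}
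$$

Since $m\le d/L$, taking $L$ large ensures that every $r_l\le\kappa$. By the pigeonhole principle, each $x$ has a scale $\eta\in\{r_0,\dots,r_{l_*-1}\}$ with

$$
f_{\eta/\kappa}(x)\le f_\eta(x)+\kappa. \tag{3}
$$

Consider a partition of $[d]$ into $K=1/\eta$ blocks $B_1,\dots,B_K$, and put $A_j=B_1\cup\dots\cup B_j$. Let $F_j(x,v)$ be the mean of $F(x,M)$ over rate-$v$ subsets $M$ of $A_j$. Put $a_j=1/j$ and $b_j=1/(\kappa j)$. Call $x$ *good* for the partition if all blocks have size in $[\eta d/2,2\eta d]$ and

$$
\frac{F_j(x,b_j)}{b_j}-\frac{F_j(x,a_j)}{a_j}\le3\kappa d\qquad\text{for all } 1/\kappa\le j\le K. \tag{4}
$$

Suppose (3) holds, and assign the coordinates to blocks independently and uniformly. We claim that $x$ is good with probability at least $1/2$.

The variables $F_j(x,a_j)$ and $F_j(x,b_j)$ have means $\eta df_\eta(x)$ and $(\eta d/\kappa)f_{\eta/\kappa}(x)$. For $v\in\{a_j,b_j\}$, view $F_j(x,v)$ as a function of the independent Bernoulli$(j\eta)$ indicators of $A_j$. Changing one indicator changes it by at most $v\beta$. Its Doob martingale therefore has increments bounded by $\beta$ and total conditional variance at most

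$$
dj\eta v^2\beta^2\le\Sigma:=\beta^2\eta d/\kappa.
$$

Freedman's inequality [Fre75] bounds the probability of a deviation larger than $\lambda$ by $2\exp(-\lambda^2/(2\Sigma+2\beta\lambda))$. For $\lambda=\kappa\eta d$, this is at most $2e^{-\kappa^3\eta d/(4\beta^2)}\le2d^{-2}$. By Chernoff's bound, each block violates the size condition with probability at most $2e^{-\eta d/8}\le2d^{-2}$.

There are at most $3d$ such events. If none occurs, the left side of (4) is at most $3\kappa j\eta d\le3\kappa d$. This proves the claim.

Now draw $\lceil d\log_2S\rceil+1$ independent partitions at each scale. A union bound over $x$ shows that there is a list of $O(d/\kappa)$ partitions such that every $x$ is good for at least one of them. Discard any partition with no good point.

#### Step III: The induction

Fix a partition in the list, with scale $\eta$ and set of good points $G$. Put

$$
\epsilon=e^{-m}d^{-3},\qquad \ell=5\beta\eta d.
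$$

By (2),

$$
\log(1/\epsilon)\le4m\le\kappa^2\eta d/2. \tag{5}
$$

Let $\omega=c_\beta\kappa\log(1/\kappa)$, where $c_\beta$ is a sufficiently large constant depending only on $\beta$, and define

$$
W_j=e^{\omega d}\,(d^5/\epsilon)^j\,e^{\bar C|A_j|}.
$$

For $z\in[S]^{A_j^c}$, let $p_z$ be the conditional law of $X_{A_j}$ given $X_{A_j^c}=z$ under $p$.

**Claim.** *For each $1/\kappa\le j\le K$ there are models $q_z$ on $A_j$, one for each $z\in[S]^{A_j^c}$ and each of size at most $W_j$, such that*

$$
G_j=\{(x,z)\in G:\ p_z(x)\le e^\ell q_z(x)\}
$$

*satisfies $p(G\setminus G_j)\le3j\epsilon$.*

For $j=1/\kappa$ we have $|A_j|\le2\eta d/\kappa\le2\kappa d$. Average the point masses on $[S]^{A_j}$, listing each $x$ exactly $\lceil S^{|A_j|}p_z(x)\rceil$ times. This gives $q_z\ge p_z/2$ with size at most $2S^{2\kappa d}+1\le W_j$, so $G_j=G$.

Steps IV and V pass from $j$ to $j+1$. Write $B=B_{j+1}$ and $A=A_{j+1}$. Write points as $(x,y,z)$, with $x\in[S]^{A_j}$, $y\in[S]^B$ and $z\in[S]^{A^c}$.

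#### Step IV: A crude model on one more block

Let $G'_j$ consist of the points of $G_j$ with $p(y\mid x,z)\le e^{-h_\kappa|B|}$. By Lemma A.1 and (5), $p(G_j\setminus G'_j)\le\epsilon$.

Call $(x,z)$ *heavy* if $p(G'_j\mid x,z)\ge\epsilon$. The points of $G'_j$ whose pair $(x,z)$ is not heavy have total mass at most $\epsilon$. Therefore

$$
p\{(x,y,z)\in G:\ (x,z)\text{ is not heavy}\}\le(3j+2)\epsilon. \tag{6}
$$

Fix $z$. If $(x,z)$ is heavy, then $(x,y,z)\in G_j$ for at least $\epsilon e^{h_\kappa|B|}$ values of $y$. These values form a fraction at least $\epsilon e^{-\bar C|B|}$ of $[S]^B$. Draw

$$
n_B=\lceil2d\,\epsilon^{-1}e^{\bar C|B|}\log S\rceil
$$

independent uniform values of $y$. For a given heavy pair, the draws miss all of its values with probability at most $S^{-2d}$. By a union bound, there is a set $Y_z\subseteq[S]^B$ of size at most $n_B$ such that every heavy $(x,z)$ has some $y\in Y_z$ with $(x,y,z)\in G_j$.

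Average $U_{A_j}$ and the models $q_{(y,z)}$ for $y\in Y_z$, and take the product with $U_B$. This gives a positive model $\bar q$ on $A$ of size at most $n_BW_j+3$.

Let $(x,z)$ be heavy, and choose $y\in Y_z$ as above. Since $p(y\mid x,z)\ge e^{-\beta|B|}$, for every $y'\in[S]^B$ we have

$$
p_z(x,y')\le p(x\mid z)\le e^{\beta|B|}p(x\mid y,z)\le e^{\beta|B|+\ell}q_{(y,z)}(x)\le e^{12\beta\eta d}\,\bar q(x,y'). \tag{7}
$$

The last step uses $q_{(y,z)}(x)\le2S^{2|B|}\bar q(x,y')$ and $|B|\le2\eta d$.

#### Step V: Restoring the accuracy

Keep $z$ fixed. Let $R$ be the set of $(x,y)$ such that $(x,y,z)\in G$ and $(x,z)$ is heavy. We repeatedly remove points from $R$ until $p_z(R)\le\epsilon$.

Suppose that $p_z(R)>\epsilon$, and let $\mu=p_z(\cdot\mid R)$. Then $\mu\le p_z/\epsilon$. By (5) and (7),

$$
\mathrm{KL}(\mu\|\bar q)\le13\beta\eta d. \tag{8}
$$

For $X\sim\mu$ and $M\subseteq A$, the chain rule gives

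$$
0\le\mathbb E_\mu F((X,z),M)-H(X_M\mid X_{A\setminus M})\le\mathrm{KL}(\mu\|p_z)\le\log(1/\epsilon). \tag{9}
$$

Apply Lemma A.1 to the conditional law under $p$ of the tokens in $M$ given the others. It gives $\mathbb E_\mu e^{-\kappa F}\le\epsilon^{-1}\mathbb E_{p_z}e^{-\kappa F}\le\epsilon^{-1}e^{-\kappa h_\kappa|M|}$. By Jensen's inequality,

$$
\mathbb E_\mu F((X,z),M)\ge h_\kappa|M|-\kappa^{-1}\log(1/\epsilon). \tag{10}
$$

We now use Lemma A.3 for $\mu$ and $\bar q$, with $a=a_{j+1}$ and $b=b_{j+1}$. Note that $a\ge\eta$, $b\ge\eta/\kappa$ and $a|A|\in[\eta d/2,2\eta d]$. Since $\mu$ is supported on good points, (4), (5) and (9) give

$$
\frac{g(b)}b-\frac{g(a)}a\le4\kappa d.
$$

Next, (5), (9) and (10) give $g(a)/a\ge h_\kappa|A|-\kappa d$, and therefore

$$
H(\mu)-\frac{g(a)}a\le\bar C|A|+\kappa d.
$$

Finally, $g(a)\le a|A|\log S=O(\kappa d)$, and (8) gives $\mathrm{KL}(\mu\|\bar q)/b=O(\kappa d)$. Substituting into Lemmas A.2 and A.3, we obtain

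$$
\mathbb E\langle\sqrt{\mu_I},\mathsf H_{\bar q,I,J}\sqrt{\mu_I}\rangle\le\bar C|A|+O\big(\kappa\log(1/\kappa)\big)\,d.
$$

The quadratic form is nonnegative by Lemma A.2. By Chernoff's bound, $|A\setminus I|\le4\eta d$ with probability at least $1-e^{-\eta d/6}\ge1-d^{-2}$. Hence, by the choice of $c_\beta$, there are fixed sets $J\subseteq I\subseteq A$ with

$$
|A\setminus I|\le4\eta d,\qquad\langle\sqrt{\mu_I},\mathsf H_{\bar q,I,J}\sqrt{\mu_I}\rangle\le E:=\bar C|A|+\omega d/2.
$$

Take $N=\min\{\lceil e^{E+1}\rceil,S^{|I|}\}$. By Lemma A.2, all eigenvalues after the first $N$ exceed $E+1$. So the projection of the unit vector $\sqrt{\mu_I}$ onto the first $N$ eigenvectors has squared norm at least $1/(E+1)\ge4/d^2$. Some $\phi$ in the corresponding net therefore has $\langle\phi,\sqrt{\mu_I}\rangle\ge1/d$.

Let $\Gamma=\{\xi\in[S]^I:\mu_I(\xi)\le4d^2\phi(\xi)^2\}$. Use Cauchy–Schwarz on $\Gamma$, and the bound $|\phi|\le\sqrt{\mu_I}/(2d)$ outside it. This gives

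$$
\frac1d\le\sqrt{\mu_I(\Gamma)}+\frac1{2d},\qquad\text{so}\qquad\mu_I(\Gamma)\ge\frac1{4d^2}.
$$

Record the model $q'=\phi^2\otimes U_{A\setminus I}$, and remove from $R$ every point whose restriction to $I$ lies in $\Gamma$. At each removed point,

$$
p_z\le\mu\le4d^2S^{4\eta d}\,q'.
$$

Each round multiplies $p_z(R)$ by at most $1-1/(4d^2)$. The process therefore ends after at most $\lceil4d^2\log(1/\epsilon)\rceil\le d^3$ rounds, provided $L\ge17$.

Let $q_z$ be the average of $U_A$ and the recorded models. At every removed point,

$$
p_z\le4d^2(d^3+1)S^{4\eta d}q_z\le e^\ell q_z,
$$

because $\eta d\ge L_0\log d$. The points left in $R$ have $p_z$-mass at most $\epsilon$ for each $z$. Together with (6), this gives $p(G\setminus G_{j+1})\le3(j+1)\epsilon$.

Since $N\le e^{\bar C|B|}W_j$, the size of $q_z$ is at most

$$
2+d^3(n_BW_j+N+4)\le(d^5/\epsilon)\,e^{\bar C|B|}W_j=W_{j+1}.
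$$

This proves the claim.

#### Step VI: Combining the partitions

For $j=K$, the claim gives one model on $[d]$ for each partition. By (2), $(d^5/\epsilon)^K\le e^{9m/\eta}\le e^{\kappa d}$. The average $q$ of these models therefore has size at most

$$
O(d/\kappa)\,e^{d(\bar C+\omega+\kappa)}\le e^{d(C+\gamma/2)},
$$

provided $\kappa$ is small enough. So $q\in\mathcal Q$.

Every point is good for some partition. Hence, outside a set of $p$-mass $O(d/\kappa)\cdot3d\epsilon\le e^{-m}$,

$$
p(x)\le O(d/\kappa)\,e^{5\beta r_{l_*}d}\,q(x).
$$

By (2) and $m\ge\log d$, the right side is at most $e^{Lm}q(x)$ for large $L$. ∎

### A.4 Proof of Theorem 3.3(b)

By data processing, it suffices to treat masking diffusion.

#### Step I: Few functions survive masking

Fix $\pi\in\mathcal P(\mathcal C)$. Let $P$ be the Markov kernel that picks a rate-$(1-e^{-t})$ subset $M$ of $[d]$ and resamples those coordinates from $\pi$ given the others. On $L^2(\pi)$, the operator $P$ is an average of orthogonal projections. By Cauchy–Schwarz, the signed measure $f\pi$ satisfies

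$$
\|(f\pi)_t\|_1=\mathbb E_M\mathbb E_\pi\big|\mathbb E_\pi[f\mid X_{M^c}]\big|\le\langle f,Pf\rangle_\pi^{1/2}. \tag{11}
$$

Run $k=\lceil\log(1/\kappa)/t\rceil$ steps from a state $x$. Each coordinate is left untouched with probability at most $\kappa$, independently of the others. So at least $(1-2\kappa)d\ge d/2$ coordinates are resampled, except with probability $e^{-2\kappa^2d}$.

Condition on the $k$ subsets, and carry out each resampling one coordinate at a time. Every draw has conditional law in $\mathcal C$ given the entire past. By convexity, the *last* draws of the resampled coordinates, taken in chronological order, satisfy the hypothesis of Lemma A.1. These draws determine the endpoint.

Put $\tau=e^{-(1-2\kappa)dh_\kappa}$. Split the conditional law of the endpoint into its atoms of mass at most $\tau$ and the rest, and average over the subsets. We obtain $P^k=P_1+P_2$ with nonnegative kernels satisfying

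$$
P_1(x,y)\le\tau,\qquad\sum_yP_2(x,y)\le2e^{-\kappa^2d/2}.
$$

By reversibility, the Hilbert–Schmidt norm of $P_1$ on $L^2(\pi)$ satisfies

$$
\|P_1\|_{\rm HS}^2=\sum_{x,y}\frac{\pi(x)P_1(x,y)^2}{\pi(y)}\le\tau\sum_{x,y}P^k(y,x)=\tau S^d.
$$

By Cauchy–Schwarz and stationarity, $\|P_2\|_{\rm op}^2\le2e^{-\kappa^2d/2}$.

Let $N=\lceil\tau S^de^{\kappa d}\rceil$, which is at most $e^{d(C+\gamma/2)}$ for small $\kappa$. Weyl's inequality for singular values shows that all eigenvalues of $P^k$ after the largest $N$ are at most

$$
e^{-\kappa d/2}+\sqrt2\,e^{-\kappa^2d/4}\le e^{-\kappa^2d/5}.
$$

Since $k\le2\log(1/\kappa)/t$, all eigenvalues of $P$ after the largest $N$ are at most

$$
e^{-c_1td},\qquad c_1=\frac{\kappa^2}{10\log(1/\kappa)}. \tag{12}
$$

#### Step II: Reference measures inside the class

Apply part (a) with $\gamma/2$ and $m=ctd$, where $c=\min\{\gamma,\,c_1/(2L+4)\}$. For $q\in\mathcal Q$, let $\mathcal P_q$ be the set of $p\in\mathcal P(\mathcal C)$ that satisfy the conclusion of (a) with this $q$. We ignore those $q$ for which $\mathcal P_q$ is empty.

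Start from the function $\psi=0$. As long as some $p\in\mathcal P_q$ has $\sum_x(p(x)-\psi(x))_+>2e^{-m}$, select such a $p$ and replace $\psi$ by

$$
\max\big\{\psi,\ \min\{p,e^{Lm}q\}\big\}.
$$

Each selection increases $\sum_x\psi(x)$ by at least $e^{-m}$, and this sum never exceeds $e^{Lm}$. So there are at most $D=e^{(L+1)m}$ selections.

The average $\pi$ of the selected distributions lies in $\mathcal P(\mathcal C)$, and $\psi\le D\pi$. Thus, for every $p\in\mathcal P_q$, the function $f_p=\min\{p/\pi,D\}$ satisfies

$$
\|p-f_p\pi\|_1\le2e^{-m}. \tag{13}
$$

#### Step III: The cover

Project each $f_p$, $p\in\mathcal P_q$, onto the span of the top $N$ eigenfunctions of $P$, or onto the whole space if $N\ge S^d$. The projections lie in a ball of radius $D$. Choose a maximal subfamily of $\mathcal P_q$ whose projections are $e^{-m}$-separated. It has at most $(3De^m)^N\le e^{Nd}$ members.

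Let $\mathcal N$ be the union of these subfamilies over $q$. Then

$$
\log|\mathcal N|\le(1+d)e^{d(C+\gamma/2)}\le e^{d(C+\gamma)}.
$$

Given $p\in\mathcal P_q$, take $p'$ in the subfamily whose projection is within $e^{-m}$ of that of $p$. Since $|f_p-f_{p'}|\le D$, (11)–(13) give

$$
\|p_t-p'_t\|_1\le4e^{-m}+e^{-m}+De^{-c_1td/2}\le6e^{-m}.
$$

Finally, $p\le e^{\beta d}p'$, and therefore $p_t\le e^{\beta d}p'_t$. For $\alpha\ge\alpha'>0$ we have $\alpha\log(\alpha/\alpha')\le(\alpha-\alpha')(1+\log(\alpha/\alpha'))$. Summing over the states where $p_t\ge p'_t$ gives

$$
\mathrm{KL}(p_t\|p'_t)\le3(1+\beta d)e^{-m}\le d^2e^{-ctd}.\qquad∎
$$
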